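# The Sample Size Needed to Convert between Density Estimation, Regression and White Noise at Low Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density estimation problem is often handled by turning it into a regression problem. For smooth densities on an interval the two are asymptotically equivalent, but the equivalence fails at Hölder smoothness 1/2. We determine what takes its place. Let $f$ be a density on $[0,1]^d$, bounded away from zero and lying in a Hölder ball of index $\alpha\le d/2$. We compare sampling from $f$ with three Gaussian experiments with signal $2\sqrt f$: regression on a uniform random design, regression on a grid, and white noise. For eleven of the twelve ordered pairs we find the exact order of the sample size $m$ at which the first experiment reproduces a sample of size $n$ from the second, in total variation and uniformly in $f$. A density sample reproduces white noise if and only if $m\gg n^{1/2+d/(4\alpha)}$, and regression data if and only if $m\gg n^{d/(2\alpha)}$. For $\alpha<d/2$, white noise reproduces a density sample if and only if $m\gg n^{d/(2\alpha)}/\log n$. The twelfth conversion, from random design regression to a density sample, is treated for $\alpha\le1$. It costs only a constant factor when $\alpha>d/4$. When $\alpha<d/4$, and under conditions on the radius of the ball and the lower bound of $f$, its exponent is a step function of that lower bound.

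---

*Abbreviated title*: Conversion rates between nonparametric experiments.

*AMS 2020 subject classification.* Primary 62B15. Secondary 62G07, 62G08.

*Key words and phrases*: Asymptotic equivalence, deficiency, density estimation, local polynomial fitting, regression, variable bandwidth, white noise.

# 1 Introduction

Smoothing methods are usually developed for one model and then carried over to others. Fan, Gijbels, Hu and Huang (1994) do this for their variable bandwidth selector. They bin a sample from a density, take square roots of the counts, and treat the result as regression data. Their wider point is that a connection between the two problems should make regression techniques available for densities. In this paper we ask how many observations such a conversion uses up if it is to serve every statistical purpose.

Let $f$ be a density on $[0,1]^d$ and put $\theta=2\sqrt f$. With $\varepsilon_i$ independent standard normal variables, consider four experiments:

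- $\mathcal D_n$: an i.i.d. sample $X_1,\dots,X_n$ from $f$;
- $\mathcal R_n$: $n$ pairs $(X_i,Y_i)$, where the $X_i$ are i.i.d. uniform and $Y_i=\theta(X_i)+\varepsilon_i$;
- $\mathcal G_n$: responses $Y_i=\theta(x_i)+\varepsilon_i$ at the centers of a partition into $\lfloor n^{1/d}\rfloor^d$ congruent cubes;
- $\mathcal W_n$: the white noise model $dY=\theta(x)\,dx+n^{-1/2}dW$.

For a source $\mathcal A=(P_f)$ and a target $\mathcal B=(Q_f)$, the deficiency of Le Cam (1964) is

$$\delta(\mathcal A,\mathcal B)=\inf_T\sup_f\|TP_f-Q_f\|_{TV}. \tag{1.1}$$

Here $T$ runs over Markov kernels and the distance takes values in $[0,1]$. When (1.1) is small, every procedure for the target can be run on the source with nearly the same risk, for all losses bounded by one.

For $d=1$ and Hölder smoothness $\alpha>1/2$, with $f$ bounded away from zero, the four experiments are asymptotically equivalent. See Brown and Low (1996), Nussbaum (1996), Brown, Cai, Low and Zhang (2002) and Brown, Carter, Low and Zhang (2004). Reiß (2008) treated multivariate regression with smoothness above $d/2$. Brown, Cai, Zhang, Zhao and Zhou (2010) analyzed a particular estimator based on binning and square roots.

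At low smoothness the known comparisons of the four experiments are negative. Efromovich and Samarov (1996) separated regression from white noise for $\alpha<1/4$, and Brown and Zhang (1998) proved nonequivalence at $\alpha=1/2$. Ray and Schmidt-Hieber (2018) found the order of the deficiencies between $\mathcal D_n$ and $\mathcal W_n$ for $1/2<\alpha\le1$, and showed that they stay away from zero for $\alpha\le1/2$. These results compare equal sample sizes. They leave open whether the failure is repaired by a few more observations, by a constant multiple, or only by a higher power of $n$. The value of additional observations within one model was studied by Le Cam (1974), Mammen (1986) and Low and Zhou (2007). We know of no earlier determination of the sample sizes needed to pass between the four models.

We find these sample sizes for $0<\alpha\le d/2$, in every dimension, for all conversions except the one from $\mathcal R$ to $\mathcal D$. That conversion is settled under further assumptions. The answers are far from symmetric. For example, if $d=1$ and $\alpha=1/3$, then $Cn$ regression observations yield a density sample of size $n$, whereas the reverse conversion needs $m\gg n^{3/2}$.

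Section 2 states the theorems and the four lemmas on which they rest. Section 3 draws the consequences for density estimation by regression methods. The proofs are in Section 4.

# 2 Conversion rates and main results

Let $p=\lceil\alpha\rceil-1$. The Hölder norm $\|f\|_\alpha$ is the largest supremum norm of the partial derivatives of order at most $p$, plus the largest $(\alpha-p)$-Hölder constant of those of order $p$. We write $a_n\gg b_n$ if $a_n/b_n\to\infty$.

**Assumptions:**

(i) The parameter set consists of all densities $f$ on $[0,1]^d$ with $f\ge a$ and $\|f\|_\alpha\le B$, where $0<a<1<B$ are fixed;

(ii) $0<\alpha\le d/2$.

We call $\rho_n$ the *conversion rate* from $\mathcal A$ to $\mathcal B$ if, for every sequence $m=m_n$,

$$\begin{aligned}
&\delta(\mathcal A_m,\mathcal B_n)\to0 &&\text{when } m/\rho_n\to\infty,\\
&\liminf\delta(\mathcal A_m,\mathcal B_n)>0 &&\text{when } m=O(\rho_n),\\
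&\delta(\mathcal A_m,\mathcal B_n)\to1 &&\text{when } m/\rho_n\to0.
\end{aligned} \tag{2.1}$$

In particular, the deficiency then tends to zero if and only if $m\gg\rho_n$. Put

$$s=\alpha/d,\qquad N_*=n^{1/(2s)},\qquad \ell_n=1+\log(N_*/n).$$

Thus $\ell_n\asymp\log n$ for $\alpha<d/2$, and $\ell_n=1$ for $\alpha=d/2$.

**Theorem 1.** *Under Assumptions (i) and (ii), the conversion rates are as follows.*

| source \ target | $\mathcal D_n$ | $\mathcal R_n$ | $\mathcal G_n$ | $\mathcal W_n$ |
|---|---|---|---|---|
| $\mathcal D$ | | $N_*$ | $N_*$ | $\sqrt{nN_*}$ |
| $\mathcal R$ | see Theorem 2 | | $N_*$ | $\sqrt{nN_*}$ |
| $\mathcal G$ | $N_*$ | $N_*$ | | $N_*$ |
| $\mathcal W$ | $N_*/\ell_n$ | $N_*/\ell_n$ | $N_*$ | |

**Remark 1.** Divide the cube into $N$ cells and perturb $f$ by $\pm N^{-s}$ in each. A sample of size $n$ is sensitive to such perturbations up to $N\asymp N_*$, and the rates reflect how each experiment spreads its evidence over these cells. White noise says a little about every cell. To imitate it, a sample has to visit $\sqrt{nN_*}$ cells. A regression sample says much about a few cells, in either direction. A density sample can indicate that $f$ is low in a cell only through a shortage of points, and this requires $m$ of order $N_*$. The factor $\ell_n$ is gained by placing the simulated points where the white noise happens to be extreme.

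**Remark 2.** At $\alpha=d/2$ all eleven rates equal $n$. For these conversions no constant multiple of the sample size repairs the failure of equivalence, but every unbounded multiple does.

The remaining conversion depends on second order behavior of the likelihood. We make two more assumptions.

**Assumptions:**

(iii) $\alpha\le1$;

(iv) $1/(2r)<a<1/(2r-2)$ for an integer $r\ge2$, and $B$ exceeds a constant depending on $a,\alpha,d$.

Assumption (iii) follows from (ii) when $d\le2$.

**Theorem 2.** *Suppose that Assumptions (i)–(iii) hold.*

*(a) If $\alpha>d/4$, there is a constant $C$ such that $\delta(\mathcal R_m,\mathcal D_n)\to0$ whenever $m\ge Cn$. The deficiency tends to one if $m/n\to0$.*

*(b) If $\alpha\le d/4$ and Assumption (iv) holds, the conversion rate from $\mathcal R$ to $\mathcal D$ is*

$$\rho_n=n^{\frac1r+\left(1-\frac1r\right)\frac{d}{4\alpha}}. \tag{2.2}$$

**Remark 3.** As a function of $\theta(x)$, the log-likelihood of a density observation at $x$ has second derivative $-1/(2f(x))$. That of a regression observation has second derivative $-1$, and randomization can only increase it. Hence $r=\lceil1/(2a)\rceil$ nearly coincident design points are needed to imitate one observation where $f$ is close to $a$. The rate (2.2) is the sample size that produces $n$ such clusters. We do not determine the rate from $\mathcal R$ to $\mathcal D$ outside the assumptions of Theorem 2.

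We now describe the tools. The first is a variable bandwidth, obtained by the stopping rule of Calderón and Zygmund (1952). The window is widened where the design points of the target crowd together or where its simulated errors are large.

**Lemma 1.** *Let $x_1,\dots,x_k$ be a grid as in $\mathcal G_k$, or i.i.d. uniform points, where $k\le N$. Let $\varepsilon_1,\dots,\varepsilon_k$ be independent standard normal variables, independent of the points. There is a partition of $[0,1]^d$ into dyadic cubes of volume at least $2^{-d}/N$, determined by these variables, with the following properties. With probability at least $1-Ce^{-N}$, every cube $Q$ of the partition satisfies*

$$\sum_{x_i\in Q}(1+\varepsilon_i^2)\le C_0N|Q|. \tag{2.3}$$

*The cube $Q_i$ containing $x_i$ satisfies $P(N|Q_i|>z)\le Ce^{-cz}$ for $z>0$. The constants depend only on $d$.*

Write $\Pi_Qg$ for the $L^2(Q)$ projection of $g$ onto polynomials of degree at most $p$. The next lemma produces a random sign whose mean is nearly proportional to this local polynomial fit.

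**Lemma 2.** *Let $x\in Q$ and $t>0$, and put $\lambda=C_1(t+t^2)$ for a suitable $C_1=C_1(p,d)$. From a Poisson process on $Q$ with intensity $\lambda(1+g)/|Q|$, where $g$ is unknown and $|g|\le1/2$, one can generate $\xi\in\{-1,1\}$ with*

$$E\xi=t\,\Pi_Qg(x)+O\big(t^2\sup\nolimits_Qg^2\big).$$

The third lemma supplies acceptance probabilities for rejection sampling. Let $\Theta=[2\sqrt a,2\sqrt B]$.

**Lemma 3.** *Let $r\ge2$ and $K\ge1$ be integers with $r>1/(2a)$. There are an integer $L$, a constant $c_0>0$ and a measurable $\psi:\mathbb R^r\times\mathbb R\times\Theta\to[0,1/2]$ with the following property. If $Y_j\sim N(\theta_j,1)$, $j\le r$, and $Z\sim N(u,1/L)$ are independent, then uniformly in $\theta_1,\dots,\theta_r,u,w\in\Theta$,*

$$E\psi(Y,Z,w)=c_0\theta_1^2+O\Big(\max_j|\theta_j-\theta_1|^2+\max_j|\theta_j-u|^4+|u-w|^K\Big).$$

Related devices, which turn coin tosses or signed kernels into samples from another model, appear in Ma and Wu (2015) and Lou, Bresler and Pananjady (2024).

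The lower bounds come from the task of naming cells in which the perturbation has a prescribed type. Independent perturbations and a loss that counts correct guesses go back to Brown and Zhang (1998). The restriction on the number of cells named, and the choice of the gain $q$ below, are what produce the sharp rates.

**Lemma 4.** *Let a source and a target be indexed by $\zeta=(\zeta_1,\dots,\zeta_J)$, whose coordinates are a priori independent with finite range. Let $|q|\le3$. Suppose that the $\zeta_k$ remain independent given the source data, and put*

$$u_k=E\{q(\zeta_k)\mid\text{source}\},\qquad U=\max_{|A'|\le M}\sum_{k\in A'}u_k.$$

*Let $A\subset\{1,\dots,J\}$ be a function of the target data such that the pairs $(\zeta_k,1\{k\in A\})$ are independent, $E|A|\le M$, and $\gamma=E\sum_{k\in A}q(\zeta_k)>0$. If $\beta=(EU^2)^{1/2}/\gamma<1$, then for every Markov kernel from the source to the target the prior mean of the total variation error is at least*

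$$\left(\frac{1-\beta}{1+\beta+6\sqrt M/\gamma}\right)^2-P(|A|>M). \tag{2.4}$$

# 3 Application to Density Estimation

The first row of Theorem 1 tells how much Gaussian data a density sample is worth.

**Corollary 1.** *Under Assumptions (i) and (ii), let $m=m_n$. A sample of size $m$ from $f$ can be converted into $\mathcal R_n$ or $\mathcal G_n$, with total variation error tending to zero uniformly in $f$, if and only if*

$$n=o\big(m^{2\alpha/d}\big).$$

*It can be converted into $\mathcal W_n$ if and only if*

$$n=o\big(m^{4\alpha/(2\alpha+d)}\big).$$

Within these limits any regression procedure, including its data-driven bandwidth, can be applied to the converted sample. The distribution of its output changes by $o(1)$ in total variation.

Fan, Gijbels, Hu and Huang (1994) use $m/4$ bins for $m$ univariate observations. After rescaling, the ideal form of their transformed data is a grid regression with mean $2\sqrt f$ and error variance $1/4$, which is at least as informative as $\mathcal G_{m/4}$. Their densities are smooth, so Theorem 1 does not conflict with their findings. It does show how far the connection extends. For $\alpha<1/2$, every transformation of the sample has worst-case distance tending to one from this regression model. No other choice of bins or of variance-stabilizing function avoids this.

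The phenomenon is not confined to rough functions. Take $\alpha=2$, the usual setting for local linear smoothing, and $d=8$. Then $n$ regression observations cost $m\gg n^2$ density observations, and white noise of level $n^{-1/2}$ costs $m\gg n^{3/2}$.

To illustrate Theorem 2, take $d=1$, $\alpha=1/8$ and $B$ large. The rate from regression to density sampling is $n^{3/2}$ for $a=1/3$ and $n^{5/3}$ for $a=1/5$. In the opposite direction it is $n^4$ in both cases.

These are the costs of transferring all decision problems at once. A particular task, such as estimating $f$ at a point at the optimal rate, can be transferred more cheaply.

# 4 Proofs

Constants $c,C>0$ do not depend on $n$ or $f$, and all error terms are uniform in $f$. We first collect some standard facts. The use of Poissonization and of a pilot estimate follows Nussbaum (1996).

*Distances.* The squared Hellinger distance $H^2$ dominates the squared total variation distance and is subadditive over products. For Poisson processes it is at most $\int(\sqrt\lambda-\sqrt{\lambda'})^2$. For two coins, one of which has success probability bounded away from 0 and 1, it is at most a constant times the squared difference of the probabilities. The *cost* of an approximation means a bound on $H^2$, averaged over any variables on which we condition. Events of probability $o(1)$ may be ignored.

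*Poissonization and splitting.* Up to an error $o(1)$, a sample of size $k\to\infty$ yields a Poissonized sample of mean size $k/2$, and is itself obtained from one of mean size $2k$. A Poisson process or a white noise of size $m$ can be split into independent copies of any sizes with sum at most $m$.

*Gaussian experiments.* Given the design, each of $\mathcal R_n,\mathcal G_n,\mathcal W_n$ observes $\theta$ in standard white noise on $L^2(\mu)$. The design measure $\mu$ is $\sum\delta_{x_i}$ or $n$ times Lebesgue measure. Changing the signal from $u$ to $v$ costs at most $\|u-v\|_\mu^2$. If $S:L^2(\mu_0)\to L^2(\mu)$ is a linear contraction, then applying $S$ and adding independent noise turns design $\mu_0$ with signal $u$ exactly into design $\mu$ with signal $Su$.

*Reduction to a Poisson process.* From $\mathcal D_m$, by thinning, we get a Poisson process of intensity $mF/2$ with $F=f/(2B)$. From $\mathcal R_m$ we get one with $F=\Phi(\theta)/2$, by keeping $X_i$ with probability $1/2$ when $Y_i>0$. In both cases $F\le1/2$, $\|F\|_\alpha\le C$, and $\theta=\Psi(F)$, where $\Psi$ is smooth with positive derivative on a neighborhood of the range of $F$. Also $\|\theta\|_\alpha\le C$. By Taylor's formula, $|\Pi_Qu-u|\le C|Q|^s$ on $Q$ for $u=F$ and $u=\theta$.

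*Pilot estimates.* Let $\hat F$ be the unbiased estimate of the piecewise projection $\Pi_QF$ on dyadic cubes of volume $\asymp m^{-1/(2s+1)}$, computed from a fixed fraction of the process. Its bias is $O(m^{-s/(2s+1)})$, and on each cube it has a bounded number of coefficients with standard deviations of that order. The Poisson fourth moment and Bernstein's inequality give

$$E\sup_Q|\hat F-F|^4\le Cm^{-\frac{4s}{2s+1}},\qquad P\Big(\|\hat F-F\|_\infty>m^{-\frac{s}{2s+1}}\log m\Big)\to0, \tag{4.1}$$

for each such cube $Q$. The corresponding estimate $\hat\theta$ in white noise satisfies the same bounds.

**Proof of Lemma 1.** Call a dyadic cube light if it satisfies (2.3). Starting from the unit cube, split a cube whenever its volume exceeds $1/N$ and all its $2^d$ children are light. If the unit cube is light, so are all the final cubes.

Given $x_i$, a fixed cube of volume $v$ contains at most $2^d(1+Nv)$ grid points, or at most $1+\mathrm{Bin}(k-1,v)$ random points. Since $Ee^{(1+\varepsilon^2)/4}<\infty$, the left side $\Sigma$ of (2.3) satisfies $Ee^{\Sigma/4}\le Ce^{CNv}$. For large $C_0$ the cube therefore fails to be light with probability at most $Ce^{-Nv}$. If $|Q_i|=v>1/N$, then the dyadic cube of volume $v$ containing $x_i$ has a child that is not light. Summing over the possible values of $v$ gives the tail bound. □

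**Proof of Lemma 2.** We have $\Pi_Qg(x)=|Q|^{-1}\int_Q\kappa g$ for a function $\kappa$ with $|\kappa|\le C_2(p,d)$. Thin the process with probabilities $\kappa^+/C_2$ and $\kappa^-/C_2$, which have disjoint supports, and add independent Poisson variables with known means. This gives independent Poisson counts $P_\pm$ with means $\lambda(1+a_\pm)$, where

$$a_\pm=\frac1{C_2|Q|}\int_Q\kappa^\pm g,\qquad a_+-a_-=\frac{\Pi_Qg(x)}{C_2},\qquad |a_\pm|\le\sup_Q|g|.$$

Let $b(a_+,a_-)=E\,\mathrm{sign}(P_+-P_-)$. By symmetry $b(0,0)=0$, and the gradient at the origin is $(b_1,-b_1)$ with

$$b_1=\tfrac12E_0|P_+-P_-|\asymp\min(\lambda,\sqrt\lambda).$$

The second derivatives of $b$ are $O(\lambda^2)$, because differentiating in a Poisson mean takes a difference of the integrand. They are also $O(\lambda)$, as one sees by differentiating the likelihood. Hence

$$b=b_1(a_+-a_-)+O\big(b_1^2\sup\nolimits_Qg^2\big).$$

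For large $C_1$ we have $C_2t\le b_1\le Ct$. Draw $\xi$ with conditional mean $(C_2t/b_1)\,\mathrm{sign}(P_+-P_-)$. □

**Proof of Lemma 3.** For $u$ in a small compact neighborhood of $\Theta$ and $t\in\mathbb R^r$, put

$$J_u(t)=(u+t_1)^2\exp\Big\{\kappa\sum_j(t_j-t_1)^2\Big\}.$$

The Hessian of $\log\{J_u(t)e^{|t|^2/2}\}$ at zero is the quadratic form

$$|x|^2-2x_1^2/u^2+2\kappa\sum_j(x_j-x_1)^2.$$

On the line $x_1=\dots=x_r$ it equals $(r-2/u^2)x_1^2$, and $r-2/u^2>0$ because $r>1/(2a)$. By compactness we can fix $\kappa$ so large that the form is positive definite for all these $u$.

For polynomials $P$ of degree at most three, define

$$\Lambda_u(P)=P(\partial)\{J_u(t)e^{|t|^2/2}\}\big|_{t=0}.$$

A nonzero nonnegative $P$ of this kind has degree at most two and is a sum of squares of affine functions. Positive definiteness of the Hessian then gives $\Lambda_u(P)>0$.

We claim that $\Lambda_u(P)=\int P\chi\phi$ for all $P$, where $\phi$ is the standard normal density on $\mathbb R^r$ and $\chi$ is a positive constant plus a nonnegative smooth function of compact support. The functionals of this form make up a convex cone. If $\Lambda_u$ were outside it, separation would give $P\ne0$ with $\Lambda_u(P)\le0\le\int P\chi\phi$ for every such $\chi$. Then $P\ge0$, a contradiction.

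A solution $\chi$ at $u_0$ extends to nearby $u$ by adding a small linear combination of smooth compactly supported functions dual to the monomials. A partition of unity in $u$ now gives a solution $\chi(x;u)$ that is smooth, has bounded derivatives and lies between two positive constants. Let $\varrho$ be a smooth map of $\mathbb R$ into the neighborhood, with bounded derivatives and equal to the identity on $\Theta$. Set

$$\psi_0(y,z)=\chi\big(y_1-z,\dots,y_r-z;\varrho(z)\big).$$

With $t_j=\theta_j-u$, the matching of moments gives

$$\begin{aligned}E\psi_0(Y,u)&=e^{-|t|^2/2}\int e^{x\cdot t}\chi(x;u)\phi(x)\,dx=J_u(t)+O(|t|^4)\\&=\theta_1^2+O\big(\max_j|\theta_j-\theta_1|^2+|t|^4\big).\end{aligned} \tag{4.2}$$

It remains to replace $u$ by $Z$. Put $\sigma=L^{-1/2}$ and $\Delta(y,z)=\psi_0(y,z)-E\psi_0(y,z+\sigma\varepsilon)$. The $z$-derivatives of $\Delta$ of order at most $K$ are uniformly $O(\sigma^2)$. The Hermite polynomials are linearly independent on $[-1,1]$. Hence for $k<K$ there are bounded functions $h_k$ with $Eh_k(t+\varepsilon)=t^k/k!+O(|t|^K)$. Define

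$$\psi_1(y,z,w)=\psi_0(y,z)+\sum_{k<K}\sigma^k\,\partial_z^k\Delta(y,w)\,h_k\Big(\frac{z-w}\sigma\Big).$$

The sum is uniformly $O(\sigma^2)$, so $\psi_1$ is positive and bounded for a large fixed $L$. Taylor's formula for $\Delta$ gives $E\psi_1(y,Z,w)=\psi_0(y,u)+O(|u-w|^K)$. Combine this with (4.2) and take $\psi=c_0\psi_1$ with $c_0$ small. □

We record how Lemma 3 is used. Suppose that we have $n'=\lceil n/(2c_0)\rceil$ i.i.d. uniform design points $X_i$, called candidates, with their responses. Suppose also that each candidate is assigned $r-1$ *companions* and $L$ *helpers*. These are further regression observations, all distinct and chosen without looking at the responses. Let $d_i$ and $d_i'$ be the largest values of $|\theta(x)-\theta(X_i)|$ over the companions and the helpers respectively. By (4.1), an independent regression sample of size $n$ gives a $\Theta$-valued estimate with $\|\hat\theta-\theta\|_\infty\le n^{-c}$, with probability tending to one. Fix $K>1/(2c)$.

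Accept $X_i$ with probability $\psi(Y,Z,\hat\theta(X_i))$, where $Y$ lists its own response and those of its companions, and $Z$ is the mean response of its helpers. Given the design and $\hat\theta$, the decisions are independent. Replacing their probabilities by $4c_0f(X_i)$ costs at most

$$C\sum_{i\le n'}E\big(d_i^4+d_i'^{\,8}\big)+o(1). \tag{4.3}$$

After this replacement the accepted points are i.i.d. with density $f$, and there are at least $n$ of them with probability tending to one.

**Proof of Lemma 4.** Let $\bar\delta$ be the prior mean error of the kernel. Let $A'$ be the set computed from the simulated data, replaced by the empty set if it has more than $M$ elements. Couple the simulation with a genuine pair $(\zeta^*,A)$ so that $(\zeta,A')=(\zeta^*,A)$ outside an event of probability at most $\bar\delta+P(|A|>M)$. Put

$$T=\sum_{k\in A}q(\zeta_k^*),\qquad T'=U+\sum_{k\in A'}\{q(\zeta_k)-u_k\}.$$

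Outside that event $T\le T'$. Given the source data and $A'$, the terms of the last sum are independent and centered. Thus $ET'\le\beta\gamma$ and $\|T'\|_2\le\beta\gamma+3\sqrt M$. Also $ET=\gamma$ and $\|T\|_2\le\gamma+3\sqrt M$. By the Cauchy–Schwarz inequality,

$$(1-\beta)\gamma\le E(T-T')_+\le\{\bar\delta+P(|A|>M)\}^{1/2}\{(1+\beta)\gamma+6\sqrt M\}.$$

This is (2.4). □

**Proof of Theorem 1.** Steps 1–4 prove the first line of (2.1), and Steps 5 and 6 prove the other two. Note that $N_*\ge n$, and that $nN^{-2s}\to0$ when $N\gg N_*$.

*Step 1: between the Gaussian experiments.* Let the source be $\mathcal W_m$ or $\mathcal G_m$, with design measure $\mu_0$ and $m\gg N_*$. Choose $N_*\ll N\ll m$. Let the target design $\mu$ consist of $O(n)$ grid points or uniform points, each repeated a fixed number of times.

Take the partition of Lemma 1. On each of its cubes let $Su$ be the least squares polynomial fit of degree $p$ to $u$ with respect to $\mu_0$. Since $m|Q|\to\infty$ uniformly, the normalized restriction of $\mu_0$ to $Q$ approaches the uniform distribution after rescaling. Therefore

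$$\sup_Q(Su)^2\le\frac C{m|Q|}\int_Qu^2\,d\mu_0,\qquad \sup_Q|S\theta-\theta|\le C|Q|^s.$$

By (2.3), $\|Su\|_\mu^2\le C(N/m)\|u\|_{\mu_0}^2$, so $S$ is eventually a contraction. Replacing $S\theta$ by $\theta$ costs $C\sum_iE|Q_i|^{2s}\le CnN^{-2s}\to0$. This yields $\mathcal R_n$ and $\mathcal G_n$.

Next let the source be a grid of $k\gg N_*$ points, each with design weight $w$. Fit polynomials on $N'$ equal dyadic cubes, where $N_*\ll N'\ll k$. The same estimates show that this source yields $\mathcal W_n$ provided that

$$wk\ge C_3n \tag{4.4}$$

for a suitable constant $C_3$. In particular, $\mathcal G_m$ yields $\mathcal W_n$ when $m\gg N_*$.

*Step 2: from $\mathcal W$ or $\mathcal G$ to $\mathcal D$ when $m\gg N_*$.* Fix an integer $r\ge2$ with $r>1/(2a)$. Step 1 provides $n'+n$ uniform design points, each with $r+L$ independent responses. Use $n$ of the points for the pilot and the others as candidates. Then (4.3) applies with $d_i=d_i'=0$.

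*Step 3: from $\mathcal D$ or $\mathcal R$ to the Gaussian experiments.* We generate independent $N(\sqrt w\,\theta(x_i),1)$ variables at $k\le N$ points. With $c_1$ a small constant, the parameters are as follows.

- For the targets $\mathcal R_n$ and $\mathcal G_n$, where $m\gg N_*$, use the target design, $w=1$ and $N=c_1m$.
- For the target $\mathcal W_n$, where $m\gg\sqrt{nN_*}$, take $N=c_1m^2/n$, a grid of $k=\lfloor N^{1/d}\rfloor^d$ points and $w=C_3n/k$. This suffices by (4.4).

In both cases, for large $n$,

$$N\gg N_*,\quad c_1m\le N\le m^2,\quad w\le1,\quad wk\le Cn,\quad \sqrt w\,N\le C\sqrt{c_1}\,m.$$

Moreover $nm^{-4s/(2s+1)}\to0$, since $\sqrt{nN_*}=n^{(2s+1)/(4s)}$.

Compute $\hat F$ from half of the Poisson process and put $g=F-\hat F$. To the other half add an independent Poisson process of intensity $m(1-\hat F)/4$. The sum has intensity $m(1+g)/4$.

Draw the $\varepsilon_i$ and form the partition of Lemma 1. With probability tending to one, every $Q_i$ lies inside a cube of the pilot partition. Then $\hat F$ is a polynomial on $Q_i$, so $|\Pi_{Q_i}g-g|\le C|Q_i|^s$ there. Put

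$$t_i=\sqrt w\,\Psi'(\hat F(x_i))\,|\varepsilon_i|,\qquad \lambda_i=C_1(t_i+t_i^2)\le C\sqrt w\,(1+\varepsilon_i^2).$$

By (2.3), $\sum_{x_i\in Q}\lambda_i\le m|Q|/4$ if $c_1$ is small. We can therefore split the process on each $Q$ into independent processes of intensities $\lambda_i(1+g)/|Q|$, one for each $x_i\in Q$. Let $\xi_i$ be the sign that Lemma 2 produces for $x_i$ and $t_i$. The output is

$$\sqrt w\,\Psi(\hat F(x_i))+\xi_i|\varepsilon_i|.$$

To bound the error, let $g_i^*$ be the supremum of $|g|$ over the pilot cube containing $x_i$, and put $\nu_i=\sqrt w\,\Psi'(\hat F(x_i))g(x_i)$. We pass from the target to the output by three changes.

First, after subtraction of $\sqrt w\,\Psi(\hat F(x_i))$ the target variable has mean $\nu_i+O(\sqrt w\,g_i^{*2})$. Changing this to $\nu_i$ costs $Cwg_i^{*4}$.

Second, the absolute value of a $N(\nu_i,1)$ variable has chi-square divergence $\cosh(\nu_i^2)-1\le Cwg_i^{*4}$ from $|\varepsilon_i|$. Replace it by $|\varepsilon_i|$ and keep the conditional law of the sign, whose mean is then $\tanh(t_ig(x_i))$.

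Third, $\max_it_i\|g\|_\infty\to0$ in probability by (4.1). By Lemma 2, replacing the sign by $\xi_i$ therefore costs $C(t_i^2|Q_i|^{2s}+t_i^4g_i^{*4})$.

The pilot is independent of the $x_i$ and $\varepsilon_i$. By Lemma 1, the Cauchy–Schwarz inequality and (4.1), the total cost is at most

$$Cwk\big(N^{-2s}+m^{-4s/(2s+1)}\big)\to0.$$

*Step 4: the logarithmic gain.* Let $\alpha<d/2$, and let the source be $\mathcal W_m$ with $m\gg N_*/\log n$. We may assume $m\le N_*$. Choose $N_*\ll N\ll m\log n$. Split the source into independent copies of sizes $m/2$ and $m_i=m/(4i^2)$, $i\ge1$. Compute $\hat\theta$ from the first copy and condition on it. By (4.1) we may suppose that $g=\theta-\hat\theta$ satisfies $\|g\|_\infty\le\tau=m^{-s/(2s+1)}\log m$. Since $s<1/2$, we have $n\tau^4\le n^{-c}$.

It suffices to generate the Poissonized target of mean size $2n$. Give each point $x$ a mark $y$. For $\mathcal R$ the mark is the residual $Y-\hat\theta(x)$, and for $\mathcal D$ it is $2/\hat\theta(x)$. Let $\pi$ be the known intensity of the marked process when $g=0$. In both cases the true intensity has density $\exp\{yg(x)+O(\tau^2)\}$ with respect to $\pi$. At cost $O(n\tau^4)$ we replace this density by $e^{yg(x)}$.

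Let $\pi_i$ be the restriction of $\pi$ to $i-1\le|y|<i$. Its marginal density in $x$ is at most $Cne^{-i}$, so the classes with $i>3\log n$ may be ignored. The classes are independent, and we generate class $i$ from the copy of size $m_i$. For this class use $N_i\asymp N/i^4$ equal dyadic cubes, which refine the pilot partition. Replacing $g$ by $\Pi_Qg$ on each cube costs

$$C\sum_ine^{-i}i^2N_i^{-2s}\le CnN^{-2s}\to0.$$

Fix $i$ and $Q$. Let $\pi_Q$ be the restriction of $\pi_i$ to $x\in Q$. Its mass satisfies $|\pi_Q|\le Cn/N\le n^{-c}$. Let $e(x)$ be the vector of orthonormal polynomials of degree at most $p$ in $L^2(Q)$, and put

$$u=\sqrt{m_i}\int_Qg\,e,\qquad v(x,y)=\frac{y\,e(x)}{\sqrt{m_i}}.$$

The source provides $Z\sim N(u,I)$, and we must generate the Poisson law $P_u$ with intensity $e^{v\cdot u}\pi_Q$. Uniformly in $i$ and $Q$,

$$|u|\le Ci\tau,\qquad |v\cdot u|\le Ci\tau,\qquad |v|^2\le CN/m=o(\log n).$$

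Let $\Omega$ be the set of configurations with at least one and at most $K_0$ points, where $K_0$ is fixed. For $\omega\in\Omega$ put $V(\omega)=\sum_{(x,y)\in\omega}v(x,y)-\int v\,d\pi_Q$. Given $Z$, draw $\omega\in\Omega$ from the measure

$$\exp\{V\cdot Z-|V|^2/2\}\,1\{|Z|\le3\sqrt{\log n}\}\,P_0(d\omega), \tag{4.5}$$

and output the empty configuration with the remaining probability. This is legitimate: $|V|=o(\sqrt{\log n})$, so the mass of (4.5) is at most $|\pi_Q|\,n^{o(1)}<1$.

Averaging (4.5) over $Z$ gives, with $Z_0$ standard normal, the $P_0$-density

$$e^{V\cdot u}\,P\big(|Z_0+u+V|\le3\sqrt{\log n}\big)=e^{V\cdot u}\{1+O(n^{-1})\}.$$

On the other hand,

$$\frac{dP_u}{dP_0}=\exp\Big\{V\cdot u-\int(e^{v\cdot u}-1-v\cdot u)\,d\pi_Q\Big\}=e^{V\cdot u}\{1+O(i^2\tau^2)\}.$$

Under $P_u$, more than $K_0$ points occur with probability $O(|\pi_Q|^{K_0+1})$, and no points occur with probability at least $1/2$. The cost for this cube is therefore at most

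$$C|\pi_Q|\,(i^2\tau^2+n^{-1})^2+C|\pi_Q|^{K_0+1}.$$

The sum over $i$ and $Q$ is $O(n\tau^4+n^{-1}+n^{1-cK_0})$, which tends to zero for large $K_0$.

*Step 5: a lower bound for every pair.* Suppose that $m/n\to0$. Choose $t$ with $mt^2\to0$ and $nt^2\to\infty$, and a smooth $b_0\ne0$ with integral zero. Consider the densities $1+jtb_0$, $j=1,\dots,J$. Their source laws are within $o(1)$ of one another, while their target laws are asymptotically pairwise singular. Hence $\liminf\delta\ge1-1/J$ for every $J$, and $\delta\to1$. This proves the third line of (2.1) when $\alpha=d/2$.

*Step 6: the sharp lower bounds.* Let $N\ge\max(m,n)$. Let $f_0$ be a smooth density with $\min f_0>a$ and $\|f_0\|_\alpha<B$. In this proof $f_0=1$. Take disjoint cubes $Q_1,\dots,Q_J$ of volume $1/N$ in a region where $f_0$ is constant. For the target $\mathcal G_n$, center one cube at each grid point. For the other targets take $J\asymp N$. For the source $\mathcal G_m$, use only cubes that contain no source design point, which is possible if $m/N$ is small.

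Let $b_k$ be the rescaling to $Q_k$ of a fixed smooth function with values in $[0,1]$. This function is to vanish near the boundary and to equal one on a central subcube, called the core. Put

$$\theta_\zeta=2c_n\sqrt{f_0}+\eta\sum_k\zeta_kb_k,\qquad h_\zeta=\theta_\zeta^2/4,\qquad f_\zeta=h_\zeta\Big/\int h_\zeta, \tag{4.6}$$

where $\eta=cN^{-s}$ and the $\zeta_k$ are independent and uniform on $\{-1,1\}$. The constant $c_n=1+O(\eta^2)$ is chosen so that $E\int h_\zeta=1$. For small $c$ and large $n$, every $f_\zeta$ satisfies Assumption (i). Write $\theta_0$ for the value of $2c_n\sqrt{f_0}$ on the cubes.

If the source is $\mathcal D_m$ or $\mathcal R_m$, we may assume $m\to\infty$ and Poissonize it with mean $2m$. If the target is $\mathcal D_n$ or $\mathcal R_n$, Poissonize it with mean $n/2$. This increases the deficiency by at most $o(1)$. Next replace $f_\zeta$ by $h_\zeta$ in both experiments. Since $E(\int h_\zeta-1)^2\le C\eta^2/N$, the prior mean cost is $O((m+n)\eta^2/N)=o(1)$. The data in different cubes are now independent, so Lemma 4 applies.

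We choose $A$ and $q$ according to the target.

- For $\mathcal W$, let $k\in A$ if $\int b_k(dY-\theta_0\,dx)<0$. Take $q(\zeta)=-\zeta$ and $M=N$. Each cube contributes order $\eta\sqrt{n/N}$, so $\gamma\asymp\eta\sqrt{nN}$.
- For $\mathcal R$ and $\mathcal G$, let $k\in A$ if the core contains a design point with response below $\theta_0$. Take $q(\zeta)=-\zeta$ and $M=n$. The selection probabilities are $1-\exp\{-\lambda\Phi(-\eta\zeta_k)\}$ with $\lambda\asymp n/N$, and $\Phi(-\eta\zeta_k)$, respectively. So $\gamma\asymp n\eta$.
- For $\mathcal D$, let $k\in A$ if the core contains a point. Take $q(\zeta)=\zeta$ and $M=n$. The selection probability is $1-\exp\{-\lambda(1+\eta\zeta_k/\theta_0)^2\}$ with $\lambda\asymp n/N$. So $\gamma\asymp n\eta$.

In every case $E|A|\le M$, $P(|A|>M)\to0$, and

$$\gamma/\sqrt M\asymp\eta\sqrt n\asymp(N_*/N)^s. \tag{4.7}$$

We now bound $U$. The posterior mean of $\zeta_k$ is the hyperbolic tangent of half the log-likelihood ratio. Let $n_k$ be the number of source points in $Q_k$. For the source $\mathcal D$, the log-likelihood ratio is a term in $[0,C\eta n_k]$ minus a term in $[0,C\eta m/N]$. Thus

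$$|u_k|\le C\eta\,(n_k+m/N),\qquad E(-\zeta_k\mid\text{source})\le C\eta m/N. \tag{4.8}$$

For a Gaussian source with design measure $\mu_0$, put $v_k=\int b_k^2\,d\mu_0$. Then

$$|u_k|\le\eta\big(\sqrt{v_k}\,|Z_k|+\eta v_k\big), \tag{4.9}$$

where the $Z_k$ are independent standard normal variables given the design. Here $v_k\le n_k$ for $\mathcal R$, $v_k\le m/N$ for $\mathcal W$, and $v_k=0$ for $\mathcal G$. The eleven pairs fall into five groups.

1. From $\mathcal D$ or $\mathcal R$ to $\mathcal W$: $\|U\|_2\le\|\sum_k|u_k|\|_2\le C\eta m$. Hence $\beta\le Cm/\sqrt{nN}$.
2. From $\mathcal D$, $\mathcal R$ or $\mathcal W$ to $\mathcal G$: here $J\le n$ and $\|u_k\|_2\le C\eta\sqrt{m/N}$. Hence $\beta\le C\sqrt{m/N}$.
3. From $\mathcal D$ to $\mathcal R$: the second bound in (4.8) gives $U\le Cn\eta m/N$. Hence $\beta\le Cm/N$.
4. From $\mathcal W$ to $\mathcal D$ or $\mathcal R$: put $z^2=2+2\log(N/n)$. For $|A'|\le n$ we have $\sum_{A'}|Z_k|\le nz+\sum_k(|Z_k|-z)_+$, and the last sum has $L^2$ norm $O(n)$. Hence $\beta\le Cz\sqrt{m/N}$.
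5. From $\mathcal G$ to any other experiment: $U=0$ and $\beta=0$.

Take $N=\kappa N_*$. If $m=O(\rho_n)$, a large constant $\kappa$ makes $m/N$ small and $\beta\le1/2$. Then (2.4) and (4.7) give $\liminf\delta>0$. If $m/\rho_n\to0$ and $\alpha<d/2$, let $\kappa\to0$ so slowly that $N\ge n$, $m/N\to0$ and $\beta\to0$. Then $\gamma/\sqrt M\to\infty$, and (2.4) gives $\delta\to1$. □

**Proof of Theorem 2.** *Upper bounds.* In part (a), fix any integer $r\ge2$ with $r>1/(2a)$. Divide the regression sample into three equal parts. The first gives the pilot, the second gives the candidates, and the third is held in reserve.

Suppose that $m\ge Cn$ with $C$ large. We first assign $k_0=r-1+L$ reserve points to each of $n'$ independent uniform candidates. Repeat the construction of Lemma 1 with $N=m$, now calling a cube light if it contains at least $k_0$ reserve points for every candidate in it. The unit cube is light. Given $X_i$, Chernoff's bound shows that a cube of volume $v$ fails to be light with probability at most

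$$\exp\big\{k_0+n'v(e^{k_0}-1)-\lfloor m/3\rfloor v(1-e^{-1})\big\}\le Ce^{-cmv}.$$

Thus each candidate receives its own $k_0$ points within a cube $Q_i$ satisfying $E|Q_i|^j\le C_jm^{-j}$ for all $j>0$. By Assumption (iii), $\theta$ varies by at most $C|Q_i|^s$ on $Q_i$.

If $s\ge1/4$, use these points as both companions and helpers. Then (4.3) is at most $Cnm^{-4s}+o(1)$. This tends to zero if $s>1/4$ and $m\ge Cn$, and also if $s=1/4$ and $m\gg n$.

Now let $s<1/4$ and $m\gg\rho_n$. We may assume $m\le\rho_n\log n$. Take $N$ equal dyadic cubes, where $N/n^{1/(4s)}\to\infty$ so slowly that $N(m/N)^r\gg n$. Poissonize the second part of the sample and split it into a fixed number $K_0$ of independent pieces. A piece has at least $r$ points in a given cube with probability $\pi_0\asymp(m/N)^r$. When it does, choose $r$ of them at random to form a cluster. The first is a candidate and the others are its companions.

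Put $\lambda=2n'/N$, so that $\lambda\le\pi_0$ for large $n$. For $j\le K_0$,

$$P\{\mathrm{Poisson}(\lambda)\ge j\}\le\lambda^j\le P\{\mathrm{Bin}(K_0,\pi_0)\ge j\}.$$

By discarding clusters at random, independently in different cubes, we can therefore give their number in each cube the law of $\min\{\mathrm{Poisson}(\lambda),K_0\}$. For large $K_0$ we have $N\lambda^{K_0+1}\to0$, so the truncation is negligible. The candidates then form a uniform Poisson process of mean size $2n'$, from which we select $n'$ at random.

Assign helpers from the reserve as before. Now (4.3) is at most

$$Cn\,(N^{-4s}+m^{-8s})+o(1).$$

The first term tends to zero by the choice of $N$. So does the second, since $r\ge2$ implies $m\ge n^{1/2+1/(8s)}$.

*Lower bounds.* Step 5 above shows that $\delta\to1$ if $m/n\to0$. This completes part (a), and gives the third line of (2.1) in part (b) when $s=1/4$.

For the rest of (b), choose $a'$ with $a<a'<1/(2r-2)$, and a smooth density $f_0\ge a'$ that equals $a'$ on a subcube. The condition on $B$ in Assumption (iv) is that $B>\|f_0\|_\alpha$. Use the prior (4.6) with $J\asymp N$ cubes in this subcube, now taking $\zeta_k$ uniform on $\{-1,0,1\}$. The reductions of Step 6 are unchanged. Let $k\in A$ if the core contains a target point, take $M=n$, and define

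$$q(0)=2e^{-(r-1)\eta^2/2},\qquad q(\pm1)=-\frac{\theta_0\mp\eta}{\theta_0\pm\eta}.$$

Then $\sum_\zeta q(\zeta)=O(\eta^2)$ and $\sum_\zeta\zeta q(\zeta)=O(\eta)$, while

$$\sum_\zeta q(\zeta)\Big(1+\frac{\eta\zeta}{\theta_0}\Big)^2=\eta^2\Big(\frac2{\theta_0^2}-r+1\Big)+O(\eta^4). \tag{4.10}$$

The coefficient of $\eta^2$ tends to $1/(2a')-r+1>0$.

The selection probability differs from $\lambda(1+\eta\zeta/\theta_0)^2$ by a function of $\eta\zeta$ which is $O(\lambda^2)$ together with its first two derivatives. By Taylor's formula, the sum of this difference against $q$ is $O(\lambda^2\eta^2)$. Since $\lambda\asymp n/N$, (4.10) gives $\gamma\asymp n\eta^2$ when $n/N$ is small enough.

The source likelihood in $Q_k$, relative to $\zeta_k=0$, has the form

$$L_k(\zeta)=\exp\{\eta\zeta S_k-\eta^2\zeta^2v_k/2\},\qquad v_k\le n_k.$$

Since $q(1)q(-1)=1$, the inequality between arithmetic and geometric means gives

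$$\sum_\zeta q(\zeta)L_k(\zeta)\le2e^{-(r-1)\eta^2/2}-2e^{-v_k\eta^2/2}\le\eta^2(n_k-r+1)_+.$$

Also $\sum_\zeta L_k(\zeta)\ge1$, so $u_k\le\eta^2(n_k-r+1)_+$. The variables $(n_k-r+1)_+$ are independent, and their first two moments are $O((m/N)^r)$ for $m\le N$. With $N=\kappa n^{1/(4s)}$ we obtain

$$\beta\le\frac{C\{N(m/N)^r+1\}}n=C\Big(\frac m{\rho_n}\Big)^r\kappa^{1-r}+\frac Cn,\qquad \frac\gamma{\sqrt M}\asymp\kappa^{-2s}.$$

If $m=O(\rho_n)$, take $\kappa$ to be a large constant. Then $m/N$ and $n/N$ are small and $\beta\le1/2$, so Lemma 4 gives $\liminf\delta>0$. If $s<1/4$ and $m/\rho_n\to0$, let $\kappa\to0$ so slowly that $m/N$, $n/N$ and $\beta$ all tend to zero. Lemma 4 then gives $\delta\to1$. □
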